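# Training Bends or Breaks the Random Walk in Very Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a deep network with independent Gaussian weights, the log-norm of a back-propagated vector performs a random walk across layers. Random Walk Initialization chooses the weight scale that removes its drift. We ask what training does to the path of this walk. We answer for linear networks of any fixed width $N\ge2$ and depth $D\to\infty$, started at the unbiased scale and trained by gradient flow on the squared error of one example with a nonzero scalar target.

There are two outcomes, each with limiting probability $1/2$. If the initial output is too small, training *bends* the walk into a Brownian bridge, and the solution has sharpness of order $D^{3/2}$. If it is too large, training *breaks* the walk at one uniformly distributed depth, and the sharpness is exponential in $\sqrt D$. The same two shapes appear for any fixed least-squares dataset with nonzero input-output correlation, at the time when the error first comes close to that of the best rescaling of the initial network.

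## 1 Introduction

Sussillo and Abbott (2014) observed that back-propagation through independent random layers makes the log-norm of the gradient a random walk. They computed the weight scale at which this walk is unbiased. Their calculation concerns the initial weights, and they turned to experiments to argue that the gradients stay usable during learning. Later limit theorems for the walk, such as those of Hanin and Nica (2020a) and Kogler et al. (2026), also concern the initial weights.

Training cannot leave the walk as it is. An unbiased walk of $D$ steps ends about $\sqrt D$ away from zero, so the initial output has the wrong size by a factor exponential in $\sqrt D$. To fit the data, training must bring the end of the walk back. Which layers supply this correction, and what does the walk look like afterwards?

The analyses of deep linear networks that we know of do not decide this. Du and Hu (2019) prove fast convergence when the width exceeds the depth. Hu et al. (2020) prove that narrow Gaussian networks train slowly at the variance-preserving scale. Marion and Chizat (2024) describe the trained weights for small and for near-identity initializations, and find sharpness of order $D$. Hanin and Nica (2020b) estimate moments of the tangent kernel and its first update in networks whose depth and width are comparable.

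The closest picture comes from width one, studied by Shamir (2019). There gradient flow changes all squared weights by the same amount, so the smallest weights matter most, and a single weight carries a change of sign. Products of random matrices have no such closed solution.

Here we show that at fixed width the role of the small weights is taken by *weak links*: places where the forward and backward vectors are nearly orthogonal. We compute their density exactly and show that the output nearly factorizes over them. This lets us follow gradient flow to convergence. Raising the output spreads the correction over many weak links, whereas lowering it puts almost all of the correction into the weakest one.

## 2 Analysis of the Walk

### 2.1 The Walk Before and After Training

We consider networks with $N\times N$ weight matrices $V=(V_1,\dots,V_D)$ and
$$h_d=gV_dh_{d-1},\qquad \delta_{d-1}=gV_d^T\delta_d,\qquad f=v^Th_D=\delta_d^Th_d. \tag{1}$$
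The input $h_0=x$ and the readout $\delta_D=v$ are unit vectors. The initial weights $W$ have independent $\mathcal N(0,1/N)$ entries. For a fixed target $y\neq0$, training is the gradient flow $\dot V=(y-f)\nabla f$ of $E=\frac12(f-y)^2$. At a solution, the largest Hessian eigenvalue of $E$, called the sharpness, is $|\nabla f|^2$.

The walk is $S_d(V)=\ln|\delta_d(V)|$. We allow a small bias by fixing a real $\theta$ and setting
$$g=\exp\Big(-\tfrac12\mathbb E\ln(\chi^2_N/N)+\theta/\sqrt D\Big). \tag{2}$$
Random Walk Initialization is the case $\theta=0$. As we recall below, the process $S_{\lfloor(1-u)D\rfloor}(W)/\sqrt D$, $0\le u\le1$, converges to a Brownian motion $B(u)$ with drift $\theta$ and variance $\psi'(N/2)/4$ per unit time. Here $\psi$ is the digamma function. Define
$$\Lambda=\ln\left|\frac{f(W)}y\right|,\qquad c_N=\sqrt N\,\frac{\Gamma(\frac N2)}{\Gamma(\frac{N-1}2)}\Big[\psi\big(\tfrac N2\big)-\psi\big(\tfrac{N-1}2\big)\Big]. \tag{3}$$
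Then $\Lambda/\sqrt D$ converges jointly to $B(1)$.

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. The symbol $\sim$ means that a ratio tends to one in probability, and $\asymp$ means that a ratio and its inverse are bounded in probability.

**Theorem 1.** *Fix $N\ge2$ and let $D\to\infty$. With probability tending to one, the flow converges to weights $V^\infty$ with $f=y$. Write $\Delta_d=S_d(V^\infty)-S_d(W)$.*

*(i) Bending. On the event $\Lambda<0$, uniformly in $d$,*
$$\Delta_d=-(1-d/D)\Lambda+o_P(\sqrt D). \tag{4}$$
*Moreover,*
$$|V^\infty-W|^2\sim\frac{8|\Lambda|^3}{3\pi c_N^2D^2},\qquad |\nabla f(V^\infty)|^2\sim\frac{c_N^2y^2D^2}{2|\Lambda|}. \tag{5}$$

*(ii) Breaking. There is a layer $d_*$, determined by the initialization, such that $d_*/D$ is asymptotically uniform on $[0,1]$ and independent of $B$. On the event $\Lambda>0$, uniformly in $d$ and for a constant $C=C(N)$,*
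$$\Delta_d=\begin{cases}O_P(\ln D),& d\ge d_*,\\ -\Lambda+O_P(\ln D),& d\le d_*-C\Lambda.\end{cases} \tag{6}$$
*Moreover,*
$$|V^\infty-W|\asymp D^{-1},\qquad |\nabla f(V^\infty)|^2\asymp D^2e^{2\Lambda}. \tag{7}$$

Thus the rescaled trained walk converges, in finite-dimensional distributions, to
$$B(u)-uB(1)\quad\text{if }B(1)<0,\qquad\qquad B(u)-B(1)\mathbf 1_{\{u>u_*\}}\quad\text{if }B(1)>0,$$
where $u_*$ is uniform and independent of $B$.

In the proof, $c$ and $C$ are positive constants that do not depend on $D$. "With high probability" means with probability tending to one. A quantity is *negligible* if it is $O(D^{-A})$ for every $A$. By rotating $W_1$ and $W_D$, we may take $x$ and $v$ independent and uniform on the sphere.

### 2.2 Calculation of the Density of Weak Links

Let $\hat h_d$ and $\hat\delta_d$ be the unit vectors along $h_d(W)$ and $\delta_d(W)$. Set
$$\alpha_d=|W_d\hat h_{d-1}|^2,\qquad \beta_d=|(1-\hat h_{d-1}\hat h_{d-1}^T)W_d^T\hat\delta_d|^2,\qquad U_d=(\hat\delta_d^T\hat h_d)^{-2}.$$
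The $N\alpha_d$ are independent $\chi^2_N$ variables. Given the forward pass, the restrictions of the $W_d$ to $\hat h_{d-1}^\perp$ are still independent Gaussian matrices. Revealing them from the output downwards shows that the $N\beta_d$ are $\chi^2_{N-1}$ variables, and that $U_D$ and all the $\alpha_d,\beta_d$ are mutually independent.

Splitting $\delta_{d-1}$ along and across $h_{d-1}$ gives
$$U_{d-1}=1+\frac{\beta_d}{\alpha_d}U_d,\qquad\text{and also}\qquad \big|\nabla_{V_d}\ln|f|\,(W)\big|^2=\frac{U_d}{\alpha_d}. \tag{8}$$
Each $U_d^{-1/2}$ is distributed as the modulus of one coordinate of a uniform unit vector, so $\mathbb P(U_d>t^2)\le C/t$. We also have
$$S_d(W)=\sum_{i>d}\big(\ln g+\tfrac12\ln\alpha_i\big)+\tfrac12\ln\frac{U_d}{U_D},\qquad \ln|f(W)|=S_0(W)-\tfrac12\ln U_0 .$$
Donsker's theorem now gives the limits stated around (3).

Recursions of the type (8), and stable limits for their sums, go back to Kesten (1973) and Kesten et al. (1975). Solvable beta-gamma cases appear in Chamayou and Letac (1991). We derive what we need from an exact identity.

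For an interval $I$ of layers, let $R_I^2=\sum_{d\in I}U_d/\alpha_d$. This is the squared sensitivity of $\ln|f|$ to those layers. By stationarity it suffices to consider $I=(0,L]$. Iterating (8) gives
$$R_I^2=Q_I+(U_L-1)X_L,\qquad Q_I=\sum_{n=1}^LX_n,\qquad X_n=\frac{1+\beta_nX_{n-1}}{\alpha_n},\quad X_0=0 .$$
The variables $Q_I$ of disjoint intervals are independent.

**Lemma 1.** *For $z>0$, put $\kappa=\sqrt{2Nz}$ and $\eta=\mathbb E(1-e^{-\kappa\sqrt{U_0}})=O(\kappa\ln(2+1/\kappa))$. Then*
$$\mathbb E\big(1-e^{-z(R_I^2-Q_I)}\big)\le\eta,\qquad \mathbb E\big(1-e^{-zQ_I}\big)=c_NL\sqrt{2z/\pi}+O(\kappa^2L^2+\eta). \tag{9}$$

*Proof.* Let $X=N/\chi_1^2$ be independent of everything else, so that $\mathbb Ee^{-tX}=e^{-\sqrt{2Nt}}$. The product of a $\mathrm{Beta}(\frac12,\frac{N-1}2)$ variable and an independent $\chi^2_N$ variable is $\chi^2_1$. Hence $(1+\beta_dX)/\alpha_d$ has the law of $X$. By monotonicity $X_L$ is stochastically smaller than $X$, which proves the first bound.

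The same equality in law, together with (8), shows that conditionally on $U_D$ and $(\alpha_i,\beta_i)_{i>d}$,
$$\mathbb E\exp\Big(-\frac{zU_d}{\alpha_d}-\kappa\sqrt{U_{d-1}-1}\Big)=\mathbb E\exp\Big(-zU_d\frac{1+\beta_dX}{\alpha_d}\Big)=e^{-\kappa\sqrt{U_d}}.$$
Applying this for $d=1,\dots,L$ in turn gives $\mathbb E[Ye^{\kappa T}]=1-\eta$, where
$$Y=e^{-zR_I^2-\kappa\sqrt{U_0}},\qquad T=\sum_{d=0}^{L-1}\big(\sqrt{U_d}-\sqrt{U_d-1}\big)\in[0,L].$$

The second bound is trivial unless $\kappa L\le1$. In that case
$$1-\mathbb EY=\eta+\mathbb E[Y(e^{\kappa T}-1)]\le\eta+2\kappa L.$$
Substituting this estimate back gives $1-\mathbb EY=\kappa\mathbb ET+O(\kappa^2L^2+\eta)$. Also $0\le\mathbb Ee^{-zQ_I}-\mathbb EY\le2\eta$.

Finally, a coordinate of a uniform unit vector has density $p_0(1-t^2)^{(N-3)/2}$, where $p_0=\Gamma(\frac N2)/(\sqrt\pi\,\Gamma(\frac{N-1}2))$. Substituting $\xi=1-t^2$,
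$$\frac{\mathbb ET}L=p_0\int_0^1\frac{\xi^{(N-3)/2}-\xi^{(N-2)/2}}{1-\xi}\,d\xi=\frac{c_N}{\sqrt{\pi N}}.\qquad\square$$

From now on $L=\lfloor D^{1/5}\rfloor$. Divide the layers into $m=\lfloor D/L\rfloor$ *cells* of length $L$. The last cell absorbs the remainder, which affects none of the limits below. We will need three increasing concave functions,
$$F_1(\xi)=\tfrac12\ln(1+2\xi),\qquad F_2(\xi)=\frac\xi{1+2\xi},\qquad F_3(\xi)=\frac{(\sqrt{1+2\xi}-1)^2}\xi .$$

**Lemma 2.** *(a) Fix $M>1$. Uniformly in $d$ and in $1/(MD)\le s\le M/D$,*
$$\sum_{\text{cells }I\subset(d,D]}F_i(sR_I^2)=\omega_i\,c_N(D-d)\sqrt s+o_P(\sqrt D),\qquad (\omega_1,\omega_2,\omega_3)=\Big(1,\frac12,\frac8{3\pi}\Big). \tag{10}$$

*(b) The values $R_I/D$ of the cells converge to a Poisson process with intensity $\rho\,t^{-2}dt$, where $\rho=\sqrt2c_N/\pi$, and $\sum_IR_I^2=O_P(D^2)$. The relative positions of any fixed number of the largest values are asymptotically independent, uniform, and independent of $B$.*

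*Proof.* For $D^{-2}\le s\le M/D$, let $\nu$ be the law of $sQ_I$ divided by $L\sqrt s$. By (9),
$$\int(1-e^{-\lambda\xi})\,d\nu(\xi)\to c_N\sqrt{2\lambda/\pi}=\rho\int_0^\infty(1-e^{-\lambda t^2})\frac{dt}{t^2}.$$
For $\lambda\le1$ the left side is at most $C\lambda^{1/3}$, so $\nu(\xi,\infty)\le C\xi^{-1/3}$ for $\xi\ge1$. The continuity theorem for Laplace transforms gives weak convergence of the finite measures $(1-e^{-\xi})d\nu$. With the tail bound, this yields
$$\int F_i\,d\nu\to\rho\int_0^\infty F_i(t^2)\frac{dt}{t^2}=\omega_ic_N,\qquad \int F_i^2\,d\nu=O(1).$$
Chebyshev's inequality proves (10) for fixed $sD$ and $d/D$, with $Q_I$ in place of $R_I^2$.

Each $F_i$ is subadditive and bounded by a multiple of $\ln(1+\xi)=\int_0^\infty(1-e^{-t\xi})e^{-t}\,dt/t$. By the first bound in (9), restoring $R_I^2$ therefore costs $O(m\sqrt s\ln D)=o(\sqrt D)$ in expectation. Monotonicity in $s$ and $d$ gives uniformity.

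For (b), take $s=D^{-2}$. Then $m\,\mathbb P(Q_I>t^2D^2)\to\rho/t$, which gives the Poisson limit and the uniform positions for the $Q_I$. Summing (9) over cells gives $\sum Q_I=O_P(D^2)$ and $\sum(R_I^2-Q_I)=o_P(D^2)$.

To see the independence from $B$, condition on the set of cells with $Q_I>t^2D^2$ and on their variables $\alpha_d,\beta_d$. These $O_P(1)$ cells contribute $o_P(\sqrt D)$ to the walk. The other cells remain independent, each conditioned on an event of probability $1-O(1/m)$. Their centered increments have fourth moments $O(L^2)$. By Hölder's inequality, the conditioning shifts each mean by $O(\sqrt L\,m^{-3/4})$ and each variance by $o(L)$. The shifts of the means sum to $o(\sqrt D)$, so the Brownian limit is unchanged. $\square$

### 2.3 Factorization of the Output

We next show that near $W$ the output is almost a product of local factors. Cutting a matrix product at pieces of nearly rank one is the idea behind the avalanche principle of Goldstein and Schlag (2001). We need a version that controls derivatives and allows one factor to vanish.

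Put $\bar V_d=V_d/\sqrt{\alpha_d}$ and $\bar\delta_d(V)=\delta_d(V)|h_d(W)|/f(W)$. Abbreviate $\bar\delta_d=\bar\delta_d(W)$, so that $|\bar\delta_d|^2=U_d$. For $I=(a,b]$ define
$$\bar V_I=\bar V_b\cdots\bar V_{a+1},\qquad \phi_I(V)=\bar\delta_b^T\bar V_I\hat h_a .$$
Thus $\phi_I$ is the factor by which the output changes if only the layers in $I$ are altered. We have $\phi_I(W)=1$, $|\nabla\phi_I(W)|=R_I$ and $\bar\delta_a(V)=\bar V_I^T\bar\delta_b(V)$.

Let $\mathcal B(t)$ be the set of complex $V$ with $\|V_d-W_d\|\le t$ for all $d$, and set
$$r=D^{-1/2}\ln D,\qquad K=D^{1/3},\qquad \ell=\lceil\ln^2D\rceil,\qquad p=0.99 .$$

**Bounds on products.** Expand $\bar V_I$ in powers of $V-W$. On $\mathcal B(t)$, the terms of degree at least $n$ have total norm at most
$$H^{(n)}_I(t)=\sum_{A\subset I,\ |A|\ge n}t^{|A|}\prod_{d\in A}\alpha_d^{-1/2}\prod_J\|\bar W_J\|,$$
where $J$ runs over the maximal intervals of $I\setminus A$.

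By rotation invariance, the factors in each term are independent of each other and of $|\bar\delta_b|$. All have bounded $p$-th moments. Indeed, for $J=(a',b']$ we have $\|\bar W_J\|=\|W_J\|/|W_J\hat h_{a'}|\le1/|e^T\hat h_{a'}|$, where the top right singular vector $e$ of $W_J$ is uniform. Subadditivity of $\xi^p$ now gives
$$\mathbb E\big(|\bar\delta_b|\,H_I^{(n)}(t)\big)^p\le C(|I|t^p)^n\qquad\text{for } n=0,1,2,\text{ if }|I|t^p\le1. \tag{11}$$
By Markov's inequality and a union bound, with high probability
$$1\le|\bar\delta_d|\le D^2\ \text{ for all }d,\qquad \|\bar V_I\|\le D^2\ \text{ for all }|I|\le13L,\ V\in\mathcal B(2r). \tag{12}$$

Long products have nearly rank one. With high probability,
$$\|{\wedge^2}\bar V_I\|\le e^{-c|I|}\qquad\text{for all }|I|\ge\ell,\ V\in\mathcal B(2r). \tag{13}$$
To prove this, we use the Lyapunov exponents $\lambda_i=\frac12[\ln\frac2N+\psi(\frac{N-i+1}2)]$ of the $W_d$ (Newman, 1986). They give $n^{-1}\mathbb E\ln\|{\wedge^2}\bar W_{(0,n]}\|\to\lambda_2-\lambda_1<0$. By monotone convergence there are constants $n_0$ and $r_0>0$ for which $\ln\sup_{\mathcal B(r_0)}\|{\wedge^2}\bar V_{(0,n_0]}\|$ has negative mean.

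The copies of this variable on successive stretches of $n_0$ layers are i.i.d. and have a finite exponential moment. Chernoff's bound and a union bound give (13). Leftover layers cost at most $D^4$ by (12), which is absorbed because $\ell\gg\ln D$.

**Cuts and blocks.** Call a boundary $q$ between two cells a *cut* if
$$|\bar\delta_{q+\ell}|\,H^{(1)}_{(q-\ell,q+\ell]}(1/K)\le\tfrac12 .$$
By (11), a boundary fails this test with probability at most $C\ell K^{-p}$. Hence at most $D^{0.48}$ boundaries fail, with high probability.

With high probability, no twelve consecutive boundaries fail. Failure requires either $H^{(1)}>K^{-1/2}/2$ or $U_{q+\ell}>K$. Restart (8) from the value $1$ at layer $q+L$. This lowers $U_{q+\ell}$ by $(U_{q+L}-1)\prod_{q+\ell<i\le q+L}\beta_i/\alpha_i$. By (12) and Chernoff's bound, this amount is less than $1$ for all $q$ with high probability. We may therefore replace the second event by the event that the restarted value exceeds $K-1$. Each of the two kinds of event is then independent across $q$ and has probability at most $D^{-0.16}$. Twelve consecutive failures include six of one kind, and $mD^{-0.96}\to0$.

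The cuts thus divide the network into *blocks* $I_j$ of length at most $13L$. Write $\phi_j=\phi_{I_j}$, $G_j=\nabla\phi_j(W)$ and $R_j=|G_j|$.

Lemma 2 also holds for blocks. In (10), merging alters $O(D^{0.48})$ terms of size $O_P(\ln D)$. In part (b), a block contains at most twelve cells, and for each fixed $t$ the cells with $R_I>tD$ lie in different blocks with high probability.

The factors $\phi_j$ are nearly affine. Let $k_j=\sup_{\mathcal B(r)}|\nabla\phi_j-G_j|$. For $I_j=(a,b]$, Cauchy's estimate gives $k_j\le|\bar\delta_b|H^{(2)}_{I_j}(2r)/r$. Summing (11) over all unions of at most twelve consecutive cells gives $\sum k_j^p=O_P(mL^2r^p)$. Hence, with high probability,
$$\sum_jk_j^2\le\Big(\sum_jk_j^p\Big)^{2/p}\le D^{1.43}. \tag{14}$$

Neighboring blocks interact at a cut $q$ through
$$\gamma_q=\frac{\phi_{(q-\ell,q+\ell]}}{\phi_{(q-\ell,q]}\,\phi_{(q,q+\ell]}} .$$
By the definition of a cut, all three functions lie within $1/2$ of $1$ on $\mathcal B(1/K)$. Different $\gamma_q$ involve disjoint layers. Cauchy's estimate therefore gives, on $\mathcal B(r)$,
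$$|\nabla\ln\gamma_q|\le CK,\qquad \sum_q|\ln\gamma_q|\le CK\sqrt m\,|V-W|\le CD^{11/15}|V-W|. \tag{15}$$
We assume from now on that all of these high-probability bounds hold.

**Lemma 3.** *Let $I$ be a union of consecutive blocks, and let $*$ index any one of them. Put $\Pi=\prod_{j\ne*}\phi_j\prod_q\gamma_q$, over the blocks of $I$ and its interior cuts. Suppose that $V\in\mathcal B(r)$ and that $|\phi_j(V)|\ge1/D$ for these $j\ne*$. Then $\phi_I/\Pi-\phi_*$ and its gradient are negligible at $V$, and $\|\bar V_I\|\le D^C|\Pi|$.*

*Proof.* For any matrix $A$ and vectors with $\delta^TAh\ne0$,
$$A=\frac{(Ah)(\delta^TA)}{\delta^TAh}+A',\qquad \|A'\|\le\frac{\|{\wedge^2}A\|\,|h|\,|\delta|}{|\delta^TAh|}, \tag{16}$$
because $u^TA'u'=(\delta\wedge u)^T({\wedge^2}A)(h\wedge u')/\delta^TAh$.

Apply (16) to $\bar V_{(a,b]}$, with $h=\hat h_a$ and $\delta=\bar\delta_b$, for the two intervals $(a,b]$ of length $\ell$ next to each interior cut. By (12) and (13), every remainder has norm at most $2D^2e^{-c\ell}$. Substitute these decompositions into $\phi_I$ and expand. The term with no remainder is exactly $\phi_*\Pi$.

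A term with $n\ge1$ remainders loses at most $Cn$ of the scalar factors of $\phi_*\Pi$. In their place it has the $n$ remainders and at most $Cn$ vectors and short products bounded by (12). Every scalar factor has modulus at most $D^4$, and every one except $\phi_*$ has modulus at least $1/D$. So the term is at most $(D^Ce^{-c\ell})^n|\Pi|$. There are at most $D^n$ such terms, and the sum over $n\ge1$ is negligible relative to $|\Pi|$.

The same argument applies throughout the complex ball of radius $D^{-7}$ about $V$, where $|\phi_j|\ge1/(2D)$ for $j\ne*$. Cauchy's estimate then bounds the gradient. Finally, replacing the two end vectors in $\phi_I$ by arbitrary unit vectors alters only the two end factors. This gives the bound on $\|\bar V_I\|$. $\square$

We record two consequences. First, take $I=(0,D]$, let $*$ be the block with the largest $R_j$, and define $w=f/(f(W)\Pi)$. Then $w$ and $\phi_*$ agree up to negligible errors, as do their gradients. We have $\nabla f=f(W)\Pi Z$ with $Z=\nabla w+w\nabla\Pi/\Pi$. By (15), up to negligible errors the block components of $Z$ are
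$$Z_*=\nabla\phi_*+we_*,\qquad Z_j=w\Big(\frac{\nabla\phi_j}{\phi_j}+e_j\Big)\ \ (j\ne*),\qquad\text{with all } |e_j|\le CK. \tag{17}$$

Second, (12) gives $S_d(V)-S_d(W)=\ln|\bar\delta_d(V)|+O(\ln D)$. We also have $|\phi_{(a,D]}|\le|\bar\delta_a(V)|\le D^2\|\bar V_{(a,D]}\|$. So if $a$ is a block boundary and all blocks above it have $|\phi_j|\ge1/D$, then
$$S_a(V)-S_a(W)=\sum_{I_j\subset(a,D]}\ln|\phi_j|+\sum_{q>a}\ln\gamma_q+O(\ln D). \tag{18}$$
For $d$ inside a block $(a,b]$, we have $D^{-2}|\bar\delta_a(V)|\le|\bar\delta_d(V)|\le D^2|\bar\delta_b(V)|$. It therefore suffices to prove (4) and (6) at block boundaries.

## 3 Results of Training

Fix $\epsilon>0$ and restrict to the event
$$\epsilon\le\frac{|\Lambda|}{\sqrt D}\le\frac1\epsilon,\qquad \sum_jR_j^2\le\frac{D^2}\epsilon,\qquad R_*\ge\epsilon D,\qquad R_j^2\le(1-\epsilon)R_*^2\ \ (j\ne*). \tag{19}$$
By Section 2.2, its limiting probability tends to one as $\epsilon\to0$. Implied constants may now depend on $\epsilon$.

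The flow follows a gradient line of $f$, along which $f$ moves monotonically towards $y$. If that line reaches $f=y$ along a compact arc without critical points, the flow converges to the end of the arc. We construct this arc. Write $V^{(j)}$ for the weights in block $j$.

### 3.1 Lowering the Output Breaks the Walk

Suppose that $y/f(W)<1$, so that the flow moves in the direction $-Z$. Follow this gradient line as long as $|w|\le1$, $V\in\mathcal B(r)$, and $\epsilon/2\le\phi_j^2\le2$ for all $j\ne*$.

By (17), $Z_*=G_*+O(k_*+K)$ and $Z_j=wG_j/\phi_j+O(k_j+K)$. By (14), these errors have total Euclidean norm $o(D)$. Hence $|Z|=O(D)$ and $\langle\nabla w,Z\rangle=(1+o(1))R_*^2$.

We may therefore use $w$, decreasing from $1$, as the parameter. Uniformly in $j\ne*$,
$$\Big|\frac{dV}{dw}\Big|=O(1/D),\qquad \frac{d\phi_j^2}{dw}=\frac{2\phi_j\langle\nabla\phi_j,Z_j\rangle}{\langle\nabla w,Z\rangle}=2w\frac{R_j^2}{R_*^2}+o(1).$$
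Integration gives
$$|V-W|=O(1/D),\qquad \phi_j^2=1-(1-w^2)\frac{R_j^2}{R_*^2}+o(1). \tag{20}$$
By (19), the constraints on $V$ and the $\phi_j$ are never reached, so the line continues to $w=-1$. Along it,
$$\sum_{j\ne*}|\ln\phi_j|\le C\sum_j(R_j+k_j)\,|V^{(j)}-W^{(j)}|=O(1),\qquad \sum_q|\ln\gamma_q|=o(1). \tag{21}$$
In particular, $\Pi$ stays between two positive constants.

Now let $\Lambda>0$. Since $|y/f(W)|=e^{-\Lambda}\to0$, the line reaches $f=y$ at a point $V^\infty$ with $w=o(1)$. There $|Z|\asymp D$, which gives the sharpness in (7). The factor $\phi_*$ has changed by $1+o(1)$ and has gradient $O(D)$, so the distance travelled is at least $c/D$. With (20), this proves (7).

Write $I_*=(b,d_*]$. Lemma 2(b) gives the law of $d_*$, and (18) and (21) give the first line of (6).

For the second line, take a block boundary $a\le b-\ell$. At $V^\infty$ set
$$A=\bar V_{(a,b]},\qquad h=\bar V_{(0,a]}x,\qquad \delta=\bar\delta_b(V^\infty).$$
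Lemma 3, (12) and (21) show that $\|A\|$, $|h|$ and $|\delta|$ are at most $D^C$. They also give $|Ah|\ge|\phi_{(0,b]}|/|\bar\delta_b|\ge D^{-3}$. The fitted output gives $|\delta^TAh|=e^{-\Lambda}$. Apply (16) with the vectors $h$ and $Ah$, and use (13):
$$D^{-C}e^{-\Lambda}\le|A^T\delta|\le D^C\big(e^{-\Lambda}+e^{-c(b-a)}\big).$$
Since $A^T\delta=\bar\delta_a(V^\infty)$, we get $\Delta_a=-\Lambda+O(\ln D)$ once $b-a\ge\Lambda/c$. Blocks have length $o(\Lambda)$, so this proves Theorem 1(ii).

### 3.2 Raising the Output Bends the Walk

Let $\Lambda<0$. If $f(W)$ and $y$ have the same sign, put $V^0=W$. Otherwise the flow first follows the line of Section 3.1 through $f=0$, and we let $V^0$ be its point with $w=-1$.

In both cases $|V^0-W|=O(1/D)$. By (20) and (21), we also have $\phi_j(V^0)^2=1+o(1)$ uniformly in $j$, and $\sum_j\big|\ln|\phi_j(V^0)|\big|=O(1)$.

From $V^0$ on, the flow is a time change of $dV/ds=\nabla\ln|f|=Z/w$. Fix a large $M$ and consider $0\le s\le M/D$. While $V\in\mathcal B(r)$ and all $|\phi_j|\ge1/2$, equation (17) gives, for every block including $*$,
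$$\frac{dV^{(j)}}{ds}=\frac{\nabla\phi_j}{\phi_j}+e_j,\qquad |e_j|\le CK. \tag{22}$$
It follows that
$$\frac d{ds}\ln|\phi_j|\ge\frac12\Big|\frac{dV^{(j)}}{ds}\Big|^2-CK^2 .$$
Since $K^2s\to0$, we get $|\phi_j|\ge1-o(1)$. Since $|\phi_j|\le D^4$, the squared speed of each block has integral $O(\ln D)$. Each block thus moves by $O(\sqrt{s\ln D})=o(r)$. Both constraints therefore hold on the whole range of $s$.

Put $G_j(s)=\pm G_j/\sqrt{1+2sR_j^2}$, with the sign of $\phi_j$, and $\zeta_j=k_j\ln D+K$. By (14), $\sum\zeta_j^2\le D^{1.47}$. We claim that, uniformly in $j$ and $s$,
$$\Big|\frac{\nabla\phi_j}{\phi_j}-G_j(s)\Big|+\Big|\frac{dV^{(j)}}{ds}-G_j(s)\Big|\le o(1)|G_j(s)|+C\zeta_j. \tag{23}$$
If $R_j\le k_j\ln D$, every vector on the left is $O(\zeta_j)$. Otherwise $|\nabla\phi_j-G_j|\le R_j/\ln D$, and (22) gives
$$\frac{d\phi_j^2}{ds}=2|\nabla\phi_j|^2+2\phi_j\langle\nabla\phi_j,e_j\rangle=2(1+o(1))R_j^2+O(K^2\ln D)\,\phi_j^2 .$$
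As $sK^2\ln D\to0$, this integrates to $\phi_j^2=(1+o(1))(1+2sR_j^2)$, which proves (23).

By (23), $\frac d{ds}\ln|\phi_j|=(1+o(1))|G_j(s)|^2+O(\zeta_j^2\ln D)$. Direct calculation gives
$$\int_0^s|G_j(t)|^2dt=F_1(sR_j^2),\qquad |G_j(s)|^2=\frac{F_2(sR_j^2)}s,\qquad \Big|\int_0^sG_j(t)\,dt\Big|^2=sF_3(sR_j^2).$$
We sum over blocks using (10). For $s\ge1/(MD)$ we obtain
$$\sum_{I_j\subset(a,D]}\ln|\phi_j|=c_N(D-a)\sqrt s+o_P(\sqrt D), \tag{24}$$
$$\big|\nabla\ln|f|\big|^2\sim\frac{c_ND}{2\sqrt s},\qquad |V-W|^2\sim\frac{8c_N}{3\pi}Ds^{3/2}. \tag{25}$$
The $\zeta_j$ contribute $O(D^{0.47}\ln D)$ to (24), $O(D^{0.735})$ to the gradient norm and $O(D^{-0.265})$ to the distance. The corresponding main terms have the larger orders $D^{1/2}$, $D^{3/4}$ and $D^{-1/4}$.

By (15), the interactions satisfy $\sum|\ln\gamma_q|=O_P(D^{29/60})=o_P(\sqrt D)$. Lemma 3 and (24) therefore give
$$\ln|f/f(W)|=c_ND\sqrt s+o_P(\sqrt D).$$
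If $M$ is large in terms of $\epsilon$, the target is reached inside our range of $s$, at $\sqrt s\sim|\Lambda|/(c_ND)$. Substituting this value into (18), (24) and (25) gives (4) and (5). Letting $\epsilon\to0$ completes the proof of Theorem 1. $\square$

### 3.3 General Datasets

With several examples and vector outputs, the first stage of training is again to correct the overall scale. Let $P(V)=g^DV_D\cdots V_1$ and $E=\frac12|P\mathsf X-\mathsf Y|^2$, for fixed $N\times n$ data matrices with $\mathsf Y\mathsf X^T\ne0$. Let $E_0$ be the minimum of $\frac12|\lambda P(W)\mathsf X-\mathsf Y|^2$ over real $\lambda$, attained at $\lambda_0$. The walk is still defined by back-propagating a fixed unit vector $v$.

**Theorem 2.** *Fix $N\ge2$, choose $g$ by (2), and let $D\to\infty$. Let $\tau$ be the first time at which gradient flow reaches $E\le E_0+D^{-1/5}$, and put $\Lambda=-\ln|\lambda_0|$. With high probability $\tau$ is finite. Equations (4) and (6), and the distance estimates in (5) and (7), hold with $V(\tau)$ in place of $V^\infty$.*

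*Proof.* Choose any unit vector $x$ and keep $f=v^TPx$. Take block boundaries $a$ and $b$ at distance $D^{0.9}+O(L)$ from the input and the output. With high probability the block $*$ lies between them. We work where $V\in\mathcal B(r)$, $|\phi_j|\ge1/D$ for $j\ne*$, and
$$\sum_{j\ne*}\big|\ln|\phi_j|\big|+\sum_q|\ln\gamma_q|\le D^{0.6}.$$

Apply (16) to $\bar V_{(0,a]}$ and $\bar V_{(b,D]}$. By Lemma 3, all norms and inverse denominators involved are at most $e^{CD^{0.6}}$. So (13) gives
$$P=f\,\Xi+O(e^{-D^{0.8}}),\qquad \Xi=\frac{\bar V_{(b,D]}\hat h_b}{v^T\bar V_{(b,D]}\hat h_b}\;\frac{\bar\delta_a^T\bar V_{(0,a]}}{\bar\delta_a^T\bar V_{(0,a]}x}.$$

Next apply (16) to the first and last $\ell$ layers. Lemma 3 and (12) give $\|\bar V_{(\ell,a]}\|\le D^C|\phi_{(0,a]}|$, and likewise at the output end. Hence replacing $(a,b)$ by $(\ell,D-\ell)$ changes $\Xi$ negligibly. As in Lemma 3, Cauchy's estimate extends both approximations to gradients.

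By (11), the shortened expression for $\Xi$ is $O_P(1)$ on $\mathcal B(D^{-0.04})$. So with high probability, throughout our region,
$$|\nabla\Xi|\le D^{0.05},\qquad |\Xi-\Xi(W)|\le D^{-0.45}.$$

The matrix $\Xi(W)$ has norm $\sqrt{U_0U_D}\asymp1$. By (13), up to a negligible error it is proportional to the outer product of the top singular vectors of $P(W)$. These vectors are independent and uniform. Since $\mathsf Y\mathsf X^T\ne0$, it follows that $A_0=|\Xi(W)\mathsf X|^2\asymp1$, and that $y=\lambda_0f(W)$ satisfies $|y|\asymp1$. In particular, $\Lambda=\ln|f(W)/y|$ as before. We now have
$$E=E_0+\tfrac12A_0(f-y)^2+O_P\big(D^{-0.45}(1+f^2)\big),$$
$$\varrho:=\langle\mathsf Y-P\mathsf X,\Xi\mathsf X\rangle=A_0(y-f)+O_P\big(D^{-0.45}(1+|f|)\big).$$

Before time $\tau$, the first equation gives $(1+|f|)/|f-y|=O_P(D^{0.1})$. The second then gives $\varrho\sim A_0(y-f)$. Differentiating $E$ yields
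$$\dot V=\varrho\big(\nabla f+f\tilde e+O(e^{-D^{0.7}})\big),\qquad |\tilde e|=O_P(D^{0.15})=o_P(K).$$
The velocity is thus a positive multiple of $(y-f)f(W)\Pi\tilde Z$, where $\tilde Z$ has the form (17).

That form is all that the estimates of the factors and the distance in Sections 3.1 and 3.2 used. Those estimates keep the path in our region and would take it to $f=y$, where $E<E_0+D^{-1/5}$. The velocity does not vanish up to the stopping point, so $\tau$ is finite. The formula for $E$ gives $f(V(\tau))\sim y$, which is all that the conclusions require. $\square$

## 4 Discussion

In the setting studied here, training corrects the endpoint of the random walk and leaves its other fluctuations in place. The trained log-norm still varies by order $\sqrt D$ across the layers. When the walk bends, the limiting bridge does not depend on $\theta$, so training erases a small error in the choice of $g$. When it breaks, the original drift survives on both sides of the jump.

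The two outcomes give very different solutions. A solution is linearly unstable under gradient descent once the learning rate exceeds two divided by its sharpness. This threshold has order $D^{-3/2}$ after bending and $D^{-2}e^{-2\Lambda}$ after breaking. Bending moves the weights by order $D^{-1/4}$ and breaking by order $D^{-1}$, so the nearer solution is by far the sharper one. At the unbiased scale, the random seed decides between them with equal limiting odds.

Our results are asymptotic in the depth at fixed width, and we have not tested how deep a network must be for them to be visible. We have not treated nonlinear units, finite learning rates, or the stages of training after time $\tau$ on a general dataset. The ReLU case is a natural next question, since moving a weak link there can also change which units are active.
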